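# The Exact Trade-off Between Device Scheduling, Uplink Bits and Accuracy in Latency Constrained Federated Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), a training time budget must be divided among rounds, devices and uploaded bits. The effect of this division on accuracy is usually assessed through an upper bound for one training algorithm. In this paper, we determine it exactly, over all algorithms and all interactive codes, for high-dimensional Gaussian linear regression with private features and non-i.i.d. devices. For every device schedule and target error, the minimum number of uplink bits per model parameter is the value of an explicit finite-dimensional program. Below this value, the success probability of every protocol tends to zero. Above it, proximal local training with differential coding succeeds. This gives the minimum training time exactly when the channels are equally strong, and within the airtime of one compressed model otherwise. Closed forms follow for identical devices. For example, if $M$ devices jointly hold one sample per parameter and the noise and heterogeneity vanish, error $\epsilon$ costs exactly $\frac12\ln\frac1\epsilon+\frac{M-1}{2}(\frac1\epsilon-1)$ nats per parameter in the limit of many rounds.

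## I. Introduction

Much of the data available for machine learning is collected by wireless devices and is too costly to upload. FL instead trains a model through repeated exchanges between the devices and a base station (BS). Under a deadline, the BS has to choose between many short rounds and a few rounds in which more devices report in more detail.

Shi, Zhou, Niu, Jiang and Geng [1] posed this choice as a joint scheduling and bandwidth allocation problem. They regarded an exact expression for the final loss in terms of the schedule as out of reach, and optimized a bound for federated averaging built on [2]. Such a bound cannot tell how far a policy is from the best possible one. Bounds with unspecified constants cannot either, because competing schedules often differ only by a constant factor.

Several lines of work study the limits of distributed training. The bit complexity of convex optimization and regression is bounded in [3]–[6], up to constant or logarithmic factors at best. Tight orders for rounds and compressed communication are obtained in [7], [8] for algorithms obeying a linear-span restriction. For statistical estimation, [9]–[11] give order-wise lower bounds for general protocols, but these do not quantify the value of additional rounds. Exact rates are known for the Gaussian CEO problem [12] and for a causal version of it [13]. There the decoder knows the observation model, whereas in FL the features are private and far too large to transmit. Closest on the algorithmic side, [14] optimizes the coding rates of multi-processor approximate message passing (AMP), without a converse for other algorithms. AMP is shown in [15] to be optimal among first-order methods, without a rate constraint.

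In this paper, we find the exact relation between the schedule, the bits and the error for federated linear regression. The contributions are as follows.

- We prove a strong converse that allows arbitrary local computation, arbitrary codes, a free downlink and data-dependent scheduling (Theorem 1).
- We give a policy that meets the converse for every schedule, with unequal data sizes, noise levels and non-i.i.d. levels (Theorem 2). Together, these reduce latency minimization to an explicit program (Theorem 3).
- We solve the program in two limits (Theorem 4). We also show that letting devices take turns can strictly beat equal participation, even with optimal compression and no stragglers.

To our knowledge, no exact rate–distortion function was previously known for interactive regression with private features. The converse rests on identities that the score functions of every protocol must satisfy. It combines the Fisher information viewpoint of [11], a second-order Stein formula [16], and the weak Gaussian side channel used in [17] to remove correlations. The policy uses the extrinsic update of vector AMP [18], whose nested covariance structure appears in [19], together with the coding of differences [20] and Poisson matching [21].

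Section II describes the system, Section III gives the main results, and Section IV derives closed forms. Section V concludes, and the longer proofs are in the appendices.

## II. System Model

The system has one BS and $M$ devices. Table I lists the main notation.

**Table I. Main notation**

| Notation | Definition |
|---|---|
| $d$; $\theta$; $e$ | Model dimension; true model; error of the output |
| $\alpha_i$; $\sigma_i$; $\delta_i$ | Samples per parameter; noise level; non-i.i.d. level |
| $\Pi=(\Pi_1,\dots,\Pi_K)$ | Sets of devices scheduled in the $K$ rounds |
| $\ell_i$; $C_i$ | Nats per parameter sent by device $i$; its full-band rate |
| $f_i$; $J_{i,k}$; $r_i$ | Precision function; delivered precision; coding cost |

The true model is $\theta\sim N(0,I_d)$. Device $i$ privately holds $A_i\in\mathbb R^{n_i\times d}$, with i.i.d. $N(0,1/d)$ entries, and the labels
$$y_i=A_i(\theta+\delta_i\xi_i)+\sigma_i z_i. \tag{1}$$
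Here $\xi_i,z_i$ are standard Gaussian vectors, $\sigma_i>0$, $\delta_i\ge0$, and $\theta$ and all the $A_i,\xi_i,z_i$ are independent. We let $d\to\infty$ with $M$ fixed and $n_i/d\to\alpha_i\in(0,\infty)$. The error of a model $\hat w$ is $e=\|\hat w-\theta\|^2/d$, which is its excess squared loss on a new sample from a new device.

Put $\Sigma_i=\sigma_i^2I+\delta_i^2A_iA_i^{\mathsf T}$. Up to a constant, the local negative log-likelihood is
$$F_i(w)=\tfrac12w^{\mathsf T}\Lambda_iw-b_i^{\mathsf T}w,\qquad \Lambda_i=A_i^{\mathsf T}\Sigma_i^{-1}A_i,\quad b_i=A_i^{\mathsf T}\Sigma_i^{-1}y_i. \tag{2}$$
The norm of $\Lambda_i$ is bounded with probability tending to one. Its spectral law converges to $\nu_i$, the image of the Marchenko–Pastur law under $x\mapsto x/(\sigma_i^2+\delta_i^2x)$. We write $\nu_i(h)=\int h(\lambda)\,\nu_i(d\lambda)$.

### A. Federated Learning over Wireless Networks

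A *protocol* may use shared and private randomness. Round $k$ has two steps.

1. From the messages received so far, the BS chooses $\Pi_k$. It may broadcast anything it knows.
2. Each device in $\Pi_k$ uploads a prefix-free binary message, which is an arbitrary measurable function of its data and the broadcasts.

After the last round, the BS outputs $\hat w$. Let $\ell_{i,k}$ be the length of the message of device $i$ in bits, multiplied by $(\ln2)/d$, and let $\ell_i=\sum_k\ell_{i,k}$.

### B. Latency Model

We measure time per model parameter. Local computation takes time $t(\Pi_k)>0$, where the set function $t$ is arbitrary and can describe stragglers. The uploads follow by FDMA with a fixed power spectral density, so a bandwidth fraction $\gamma_{i,k}$ gives device $i$ the rate $\gamma_{i,k}C_i$ nats per second. As in [1], the downlink takes no time. Thus
$$t_k^{\rm round}=t(\Pi_k)+\max_{i\in\Pi_k}\frac{\ell_{i,k}}{\gamma_{i,k}C_i},\qquad \sum_i\gamma_{i,k}\le1. \tag{3}$$

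### C. Problem Formulation

Given $\epsilon\in(0,1)$, we seek
$$\inf\Big\{T:\ \text{some sequence of protocols has }\textstyle\sum_kt_k^{\rm round}\le T\text{ and }\mathbb P(e\le\epsilon)\to1\Big\}. \tag{P1}$$
Unlike in [1], the training algorithm and the code are also optimized. A finite budget permits only a bounded number of rounds and $O(d)$ bits. We assume these two bounds throughout. Theorems 1 and 2 use nothing else about the channel.

## III. Joint Device Scheduling and Rate Allocation

### A. Bandwidth Allocation

The uploads finish within time $u$ exactly when $\gamma_{i,k}\ge\ell_{i,k}/(uC_i)$ for every $i$. Hence the least upload time is $\sum_i\ell_{i,k}/C_i$, and the least total time is $\sum_kt(\Pi_k)+\sum_i\ell_i/C_i$. It remains to find which lengths suffice for a given schedule.

### B. Convergence Analysis

For $p>0$, define
$$f_i(p)=\frac1{\nu_i\big((\lambda+p)^{-1}\big)}-p=\min_{g:\ \nu_i(g)=1}\nu_i\big(\lambda g^2+p(g-1)^2\big). \tag{4}$$
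The second equality follows from Cauchy–Schwarz, with minimizer $g_{i,p}(\lambda)=(p+f_i(p))/(\lambda+p)$. So $f_i$ is positive, smooth, nondecreasing and concave. It is the precision (inverse error) that device $i$ can add to outside knowledge of precision $p$. The Marchenko–Pastur equation gives
$$\frac1{f_i(p)}=\delta_i^2+\frac1x,\qquad\text{where } x>0 \text{ solves }\quad x=\frac{\alpha_i}{\sigma_i^2+\big(x+p/(1+\delta_i^2p)\big)^{-1}}. \tag{5}$$

**Definition 1.** A *plan* for $\Pi$ consists of numbers $0=J_{i,0}\le\dots\le J_{i,K}$, with $J_{i,k}=J_{i,k-1}$ whenever $i\notin\Pi_k$, that satisfy $J_{i,k}<f_{i,k}$. Here
$$J_k=1+\sum_iJ_{i,k},\qquad p_{i,k}=J_k-J_{i,k},\qquad f_{i,k}=f_i(p_{i,k-1}).$$
It is an *$\epsilon$-plan* if $J_K=1/\epsilon$. The cost of device $i$ is
$$r_i=\frac12\sum_{k=1}^K\ln\frac{f_{i,k}-J_{i,k-1}}{f_{i,k}-J_{i,k}}. \tag{6}$$

In round $k$, device $i$ has the undelivered precision $f_{i,k}-J_{i,k-1}$. Spending $r$ nats per parameter shrinks it by the factor $\exp(-2r)$, and uploads from the other devices replenish it. No protocol can do better than this description allows.

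**Theorem 1.** *Fix a schedule $\Pi$ and a compact set $\mathcal R\subset\mathbb R^M$. Suppose that, for some sequence of protocols, the probability of the event*
$$\{\text{the realized schedule is }\Pi,\quad(\ell_1,\dots,\ell_M)\in\mathcal R,\quad e\le\epsilon\}$$
*does not tend to zero. Then there are $(R_1,\dots,R_M)\in\mathcal R$ and an $\epsilon$-plan for $\Pi$ such that*
$$R_i\ge r_i\ \text{ for all }i,\qquad \sum_i(R_i-r_i)\ge\tfrac12\ln\tfrac1\epsilon. \tag{7}$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every $\epsilon$-plan for $\Pi$ and every $\eta>0$, there are protocols with schedule $\Pi$ and deterministic lengths such that $\mathbb P(e\le\epsilon)\to1$ and, for large $d$,*
$$\ell_i\ge r_i\ \text{ for all }i,\qquad\sum_i(\ell_i-r_i)\le\tfrac12\ln\tfrac1\epsilon+\eta.$$

*Proof.* See Appendix B. ∎

Therefore, the total number of uplink nats per parameter has the sharp threshold
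$$\boxed{\,R(\Pi,\epsilon)=\frac12\ln\frac1\epsilon+\inf_{\epsilon\text{-plans for }\Pi}\ \sum_ir_i\,} \tag{8}$$
with $\inf\emptyset=\infty$. The first term is the cost of describing $\theta$ for an encoder that knows it. The second is the cost of the data being distributed. Both theorems concern uplinks on which messages arrive separately, so analog aggregation is not covered.

### C. Device Scheduling

Define
$$T_0(\epsilon)=\inf_{K,\ \Pi,\ \epsilon\text{-plans}}\Big\{\sum_kt(\Pi_k)+\sum_i\frac{r_i}{C_i}\Big\}. \tag{9}$$

**Theorem 3.** *The value $T^*(\epsilon)$ of (P1) satisfies*
$$T_0(\epsilon)+\frac{\ln(1/\epsilon)}{2\max_iC_i}\ \le\ T^*(\epsilon)\ \le\ T_0(\epsilon)+\frac{\ln(1/\epsilon)}{2\min_iC_i}.$$
*For any budget below the left side, every sequence of protocols has $\mathbb P(e\le\epsilon)\to0$.*

*Proof.* Only finitely many schedules fit in a budget $T$. For each, apply Theorem 1 with $\mathcal R=\{R\ge0:\sum_kt(\Pi_k)+\sum_iR_i/C_i\le T\}$, and use $(R_i-r_i)/C_i\ge(R_i-r_i)/\max_jC_j$. The upper bound follows from Theorem 2. ∎

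For equal channel rates, the two sides coincide. In that case, a schedule fixed before any data are seen is optimal, and adapting it to the received updates gains nothing.

### D. The Whole Policy

The BS chooses a plan that nearly attains (9) and runs Algorithm 1.

> **Algorithm 1.** Set $u_{i,0}=0$. In round $k$, the BS broadcasts all $u_{j,k-1}$. Each device with $\Delta=J_{i,k}-J_{i,k-1}>0$ does the following.
>
> 1. Set $p=p_{i,k-1}$, $v=\sum_{j\ne i}u_{j,k-1}$ and $\kappa=\Delta/(f_{i,k}-J_{i,k-1})$.
> 2. Train locally: $w_i=\arg\min_w\{F_i(w)+\frac p2\|w-v/p\|^2\}$. Set $x=(p+f_{i,k})w_i-v$.
> 3. Draw $U\sim N\big(\kappa(x-u_{i,k-1}),\,\Delta(1-\kappa)I\big)$ and convey it with the code of Appendix B. Set $u_{i,k}=u_{i,k-1}+U$.
>
> The other devices keep $u_{i,k}=u_{i,k-1}$. The output is $\hat w=\sum_iu_{i,K}/J_K$.

Steps 1 and 2 take one regularized least squares solve. Step 3 uses a random code, which is not computationally efficient.

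## IV. Closed-Form Results

Let the devices be identical, with parameters $\alpha,\sigma,\delta$ and precision function $f$. Let $R_K(\epsilon)$ be the least value of (8) over $K$-round schedules. All limits in this section are taken after $d\to\infty$.

**Theorem 4.** *(a) We have*
$$\lim_{K\to\infty}R_K(\epsilon)=\frac12\ln\frac1\epsilon+\frac M2\int_0^{(1/\epsilon-1)/M}\frac{dx}{f(1+(M-1)x)-x} \tag{10}$$
*if the denominator is positive on the closed interval. Otherwise $R_K(\epsilon)=\infty$ for all $K$.*

*(b) Let $\alpha=\bar\alpha/M$ and $\phi(J)=1+\bar\alpha/(\sigma^2+\delta^2+1/J)$. If the $K$-th iterate of $\phi$ at $1$ exceeds $1/\epsilon$, then*
$$\lim_{M\to\infty}\frac{R_K(\epsilon)}M=\min\ \frac12\sum_{k=1}^K\ln\frac{\phi(J_{k-1})-J_{k-1}}{\phi(J_{k-1})-J_k}, \tag{11}$$
*where the minimum is over $1=J_0\le\dots\le J_K=1/\epsilon$ with $J_k<\phi(J_{k-1})$.*

*Proof.* See Appendix C. ∎

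For constant $f$, (10) is the sum rate of the symmetric Gaussian CEO problem [12]. The growth of $f$ is what makes additional rounds valuable.

### A. The Trade-off Between Rounds and Bits

Take $M\ge2$, $\alpha=1/M$, $\delta=0$ and $\sigma\downarrow0$. Then $f(p)\uparrow p/(M-1)$. Since (6) is continuous and nonincreasing in each $f_{i,k}$, the thresholds decrease to those computed from this limit. With $K_0=1/\epsilon-1$, (10) becomes
$$\frac12\ln\frac1\epsilon+\frac{M-1}2K_0 .$$
The cost is thus of order $M/\epsilon$, although the pooled data determine $\theta$ and describing $\theta$ costs only $\frac12\ln(1/\epsilon)$.

For many devices, $\phi(J)=1+J$. Equal steps minimize (11) by convexity, so the cost per device with $K>K_0$ rounds is
$$\frac K2\ln\frac K{K-K_0}. \tag{12}$$
With a constant computation time $t$ and $c=M/(2C)$, the corresponding latency is $Kt+cK\ln\frac K{K-K_0}$. Differentiation shows that its minimum over real $K$ is $cK_0y$, attained at $K=K_0y/(y-1)$. Here $y=-W_{-1}(-\exp(-1-t/c))$, and $W_{-1}$ is the lower branch of the Lambert function.

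### B. The Number of Scheduled Devices

In the same noiseless limit, take $M=K=2$ and $\epsilon=\frac12$. If device 1 delivers precision $\frac12$ in the first round and device 2 delivers $\frac12$ in the second, then $r_1+r_2=\frac12\ln3<0.55$. Every plan that treats the two devices equally has $r_1+r_2\ge2\ln\frac43>0.57$. Taking turns is therefore strictly better than equal participation.

For a single round with $s$ devices, convexity gives $\min\sum_ir_i=-\frac s2\ln(1-a/s)$, where $a=(1/\epsilon-1)/f(1)<s$. The number $a$ increases with $\delta$, and the mixed derivative of this cost in $s$ and $a$ is negative. So, for equal channels and any computation time depending on $s$, the optimal $s$ is nondecreasing in the non-i.i.d. level. This proves, for one round, the trend observed experimentally in [1].

## V. Conclusion

We have determined the exact number of uplink bits that federated linear regression needs under any schedule, and a policy that attains it. The minimum training time follows exactly for equal channels, and up to the airtime of one compressed model for unequal channels. The results are asymptotic in the dimension and specific to the Gaussian linear model. The remaining gap for unequal channels, time-varying channels and nonlinear models are open.

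## Appendix A: Proof of Theorem 1

Write $[u,v]=u^{\mathsf T}v/d$, and write $a\approx b$ if $a-b\to0$ in probability.

For each $d$, we may fix the randomness of the protocol and typical singular values of the $A_i$ while preserving the hypothesis. So the protocol is deterministic, and the spectra of the $\Lambda_i$ are deterministic, lie in a fixed interval $[0,\bar\lambda]$ and converge to $\nu_i$. Projecting $\hat w$ onto a ball, we may also assume $\|\hat w\|\le2\sqrt d$. We stop the protocol after $K$ rounds and pad shorter runs with empty rounds.

Let $S_i=b_i-\Lambda_i\theta$. The pair $(\Lambda_i,S_i)$ is independent of $\theta$, and $S_i\sim N(0,\Lambda_i)$ given $\Lambda_i$. Its law is invariant under $(\Lambda,S)\mapsto(O\Lambda O^{\mathsf T},OS)$ for orthogonal $O$.

### 1) Scores

Let $\tau_k$ be the transcript after round $k$. Let $\mathcal A_{i,k}$ be the set of datasets with which device $i$ would have sent its messages in $\tau_k$. The datasets producing $\tau_k$ form the product $\prod_i\mathcal A_{i,k}$.

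For the analysis only, introduce $Y_i=\sqrt\mu\,S_i+N_i$, with independent standard Gaussian $N_i$ and $0<\mu\le d^{-1/2}$. Put $Z_i=(A_i,y_i,Y_i)$, $Y=(Y_i)_i$ and $\mathcal G_k=\sigma(\theta,Y,\tau_k)$. By the product structure, the $Z_i$ are independent given $\mathcal G_k$.

The derivative formula for the Gaussian channel [22] states that
$$\frac{\partial}{\partial\mu}\mathbb E\operatorname{tr}\operatorname{Cov}(S_i\mid\theta,\tau_k,Y_i)=-\mathbb E\|\operatorname{Cov}(S_i\mid\theta,\tau_k,Y_i)\|_F^2.$$
The expected trace lies between $0$ and $\bar\lambda d$. Summing over $i,k$ and averaging over $\mu$, we can choose $\mu$ so that $\mathbb E\|\operatorname{Cov}(S_i\mid\mathcal G_k)\|_F^2=O(d^{3/2})$ for all $i,k$.

All derivatives below are in $\theta$. The log-likelihood of $Z_i$ has gradient $\tilde S_i=S_i-\sqrt\mu\Lambda_iN_i$ and Hessian $-\tilde\Lambda_i=-\Lambda_i-\mu\Lambda_i^2$. Let $a_{i,k}(\theta)$ be this likelihood integrated over $(A_i,y_i)\in\mathcal A_{i,k}$. It is smooth and positive, and
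$$s_{i,k}:=\nabla\ln a_{i,k}=\mathbb E[\tilde S_i\mid\mathcal G_k],\qquad\nabla s_{i,k}=\operatorname{Cov}(\tilde S_i\mid\mathcal G_k)-\mathbb E[\tilde\Lambda_i\mid\mathcal G_k].$$
Conditionally on $\mathcal G_k$, we have $\operatorname{Cov}(\tilde S_i)\preceq2\operatorname{Cov}(S_i)+2\mu\operatorname{Cov}(\Lambda_iN_i)$. The trace of the last term has second moment $O(\mu^2d^2)$. Hence
$$\mathbb E\|s_{i,k}\|^2=O(d),\qquad\mathbb E\|\nabla s_{i,k}\|_F^2=O(d^{3/2}),\qquad\nabla s_{i,k}\succeq-(\bar\lambda+\bar\lambda^2)I. \tag{13}$$
Define
$$J_{i,k}=-\tfrac1d\operatorname{div}s_{i,k},\qquad c_{i,k}=-\theta+\sum_{j\ne i}s_{j,k},\qquad p_{i,k}=1+\sum_{j\ne i}J_{j,k}.$$
The $J_{i,k}$ are bounded in $L^1$. We have $s_{i,0}=0$ because $Y_i$ is independent of $\theta$, and $s_{i,k}=s_{i,k-1}$ if device $i$ is not scheduled in round $k$. We will show that the $J_{i,k}$ form a plan in the limit.

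### 2) Counting bits

Let $q_i$ be the probability of the set $\mathcal A_{i,K}$ under the law of $(A_i,y_i)$ given $(\theta,Y_i)$, and put $\iota_i=d^{-1}\ln(1/q_i)$. Given $(\theta,Y)$, the transcript has probability $\prod_iq_i$. Therefore
$$\mathbb E\big[\exp(d\iota_i-d\ell_i)\mid\theta,Y\big]\le\sum_{\tau_K}\exp(-d\ell_i)\prod_{j\ne i}q_j\le1,$$
since each summand is the probability of $\tau_K$ when device $i$ sends fair coin flips. Markov's inequality gives
$$\iota_i\le\ell_i+o_P(1). \tag{14}$$

Let $\mathcal B=\{e\le\epsilon,\ \|\theta\|^2\ge d-d^{3/4}\}$. A ball of radius $\sqrt{\epsilon d}$ has volume at most $(2\pi\epsilon)^{d/2}\exp(d/2)$. So, for a fixed output, $\mathcal B$ has prior probability at most $\epsilon^{d/2}\exp(d^{3/4}/2)$. By Kraft's inequality, the same number bounds $\mathbb E[1_{\mathcal B}\exp(d\sum_i(\iota_i-\ell_i))]$. Thus, on $\{e\le\epsilon\}$,
$$\sum_i\iota_i+\tfrac12\ln\tfrac1\epsilon\le\sum_i\ell_i+o_P(1). \tag{15}$$

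Let $\mathbb Q_i$ be the law under which $(\Lambda_i,S_i)$ is replaced by an independent copy and all $\mathcal G_K$-measurable variables are kept. The true law has density at most $q_i^{-1}\,p(Y_i\mid S_i)/p(Y_i)$ with respect to $\mathbb Q_i$. The logarithm of the last ratio is $o_P(d)$, because its mean is $I(S_i;Y_i)\le\mu\bar\lambda d/2$ and its negative part has bounded mean. By Markov's inequality, every nonnegative function $\Phi$ of these variables satisfies
$$\ln\Phi\le\ln\mathbb E_{\mathbb Q_i}\Phi+d\iota_i+o_P(d). \tag{16}$$

**Lemma 1.** *Let $h$ be continuous on $[0,\bar\lambda]$. Let $H$ be a $\mathcal G_K$-measurable matrix with $\|H\|_F=O_P(d^{3/4})$ and $\operatorname{tr}H=O_P(d)$. Then $d^{-1}\operatorname{tr}(h(\Lambda_i)H)\approx\nu_i(h)\,d^{-1}\operatorname{tr}H$.*

*Proof.* An $L$-Lipschitz function of a Haar matrix in $SO(d)$ deviates from its mean by more than $x$ with probability at most $2\exp(-c\,d\,x^2/L^2)$, for an absolute $c>0$ [23]. Under $\mathbb Q_i$ and given $H$, the trace is such a function of the eigenvectors of $\Lambda_i$. It has $L=2\|h\|_\infty\|H\|_F$ and mean $d^{-1}\operatorname{tr}h(\Lambda_i)\operatorname{tr}H$. For fixed $\eta>0$, the event that it deviates by $\eta d$ while $\|H\|_F\le d^{7/8}$ therefore has $\mathbb Q_i$-probability $\exp(-\Omega(d^{5/4}))$. Apply (16) to its indicator, noting that $\iota_i=O_P(1)$ by (14). ∎

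### 3) Identities that every protocol satisfies

**Lemma 2.** *Let $\pi$ be a smooth positive density whose score $s=\nabla\ln\pi$ satisfies $\nabla s\succeq-\beta I$, with $\beta>0$. For every smooth vector field $V$,*
$$\mathbb E_\pi(V^{\mathsf T}s+\operatorname{div}V)^2\le\mathbb E_\pi\|\nabla V\|_F^2+\beta\,\mathbb E_\pi\|V\|^2.$$

*Proof.* If $V$ has compact support, two integrations by parts show that the left side equals $\mathbb E_\pi[\operatorname{tr}((\nabla V)^2)-V^{\mathsf T}(\nabla s)V]$. The general case follows by multiplying $V$ by expanding smooth cutoffs and using Fatou's lemma. ∎

**Lemma 3.** *Fix $i$ and drop it from the notation, so that $J_k$ here means $J_{i,k}$. For continuous $h$,*
$$[h(\Lambda)S,S]\approx\nu(\lambda h),\qquad[h(\Lambda)S,c_l]\approx0,\qquad[s_k,c_l]\approx0\qquad\text{for all }k,l, \tag{17}$$
$$[h(\Lambda)c_k,c_l]\approx\nu(h)p_k,\qquad[s_k,s_l]\approx J_k\qquad\text{for }k\le l, \tag{18}$$
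$$[h(\Lambda)s_k,S+c_{l-1}]\approx\nu(h)J_k\qquad\text{for }1\le k\le l. \tag{19}$$
*Moreover, $e\,(1+\sum_jJ_{j,K})\ge1-o_P(1)$.*

*Proof.* The first relation is the concentration of a Gaussian quadratic form.

For $i\ne j$, independence gives $[\tilde S_i,\tilde S_j]\to0$ and $[\tilde S_i,\theta]\to0$ in $L^2$. Take conditional expectations, first given $(\mathcal G_k,Z_j)$ and then given $\mathcal G_l$ with $l\ge k$. This yields $[s_{i,k},s_{j,l}]\approx0$ and $[s_{i,k},\theta]\approx0$. Exchanging $i$ and $j$ covers $l<k$. Hence $[s_k,c_l]\approx0$.

The law of $\theta$ given $(Z_i,Y,\tau_l)$ has score $\tilde S+c_l$, and by (13) it satisfies Lemma 2 with $\beta=O(1)$. Given these variables, each of the following is a function of $\theta$ alone:

- $S$;
- $c_k$ for $k\le l$;
- $s_k$ for $k\le l+1$, because the message of device $i$ in round $l+1$ is determined by $Z_i$ and $\tau_l$.

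Let $v$ be any of them, and apply Lemma 2 to $V=h(\Lambda)v$. By (13), the right side has expectation $O(d^{3/2})$. Since $\|\tilde S-S\|^2=o_P(d)$, we obtain
$$[h(\Lambda)v,S+c_l]\approx-d^{-1}\operatorname{tr}(h(\Lambda)\nabla v).$$
For $v=S$, the right side tends to $\nu(\lambda h)$, so $[h(\Lambda)S,c_l]\approx0$. For $v=c_k$ and $v=s_k$, Lemma 1 evaluates the right side. This gives the first part of (18), and (19).

The law of $\theta$ given $(Y,\tau_l)$ has score $s_l+c_l$. Lemma 2 with $V=s_k$ gives the second part of (18). With $l=K$ and $V=\theta-\hat w$, it gives $[\theta-\hat w,s_K+c_K]\approx-1$. Also $\|s_K+c_K\|^2/d\approx1+\sum_jJ_{j,K}$ by (17) and (18). Cauchy–Schwarz proves the last claim. ∎

All vectors here have norm $O_P(\sqrt d)$. By a finite-net argument, (17)–(19) therefore hold uniformly over any relatively compact family of functions $h$ in $C[0,\bar\lambda]$. The family $\{g_{i,p}:p\ge1\}$ is relatively compact, so below we may use a random $p$.

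### 4) The cost of one device

Continue to drop $i$. Put $\bar p_k=\max(1,p_{k-1})$, $g_k=g_{\bar p_k}$ and $f_k=f(\bar p_k)$. To avoid degenerate spans, fix $\eta>0$ and add independent $N(0,\eta^2I)$ vectors to the $c_k$ and $s_k$. Call the results $\hat c_k$ and $\hat s_k$, and adjoin the added vectors to $\mathcal G_K$. This does not affect (16). Define
$$X_k=g_k(\Lambda)(S+\hat c_{k-1})-\hat c_{k-1},$$
$$E_m=\operatorname{span}(\hat c_0,\dots,\hat c_{K-1},\hat s_1,\dots,\hat s_m),\qquad D_{k,m}=d^{-1}\operatorname{dist}^2(X_k,E_m).$$

Under $\mathbb Q_i$ and given $\mathcal G_K$, the joint law of the $X_k$ is invariant under all orthogonal maps that fix $E_0$ pointwise. We may therefore hold the $X_k$ fixed and draw each new direction of $E_1\subset E_2\subset\cdots$ uniformly. It follows that the ratios $D_{k,k}/D_{k,k-1}$ are independent, with laws $\mathrm{Beta}(\frac{d-K-k}2,\frac12)$. By the Beta integral,
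$$\mathbb E_{\mathbb Q_i}\prod_k\Big(\frac{D_{k,k-1}}{D_{k,k}}\Big)^{(d-2K-1)/2}=O(d^{K/2}).$$
Under the true law, (16) now gives
$$\frac12\sum_k\ln\frac{D_{k,k-1}}{D_{k,k}}\le\iota+o_P(1), \tag{20}$$
and every summand is nonnegative.

We next evaluate these distances. Lemma 3, $\nu(g_k)=1$ and (4) give
$$[X_k,X_k]\approx f_k+\eta^2\nu((g_k-1)^2),\qquad[X_k,\hat c_l]\approx0,\qquad[X_k,\hat s_m]\approx J_m\quad(m\le k).$$
The $\hat c_l$ are asymptotically orthogonal to the $\hat s_m$, and their Gram matrix is asymptotically at least $\eta^2I$. The Gram matrix of $\hat s_1,\dots,\hat s_m$ is asymptotically $\Gamma_m+\eta^2I$, where $\Gamma_m=(J_{\min(a,b)})_{a,b\le m}$ is asymptotically positive semidefinite. Let $j_m$ be the last column of $\Gamma_m$. For $m\le k$,
$$D_{k,m}\approx f_k+\eta^2\nu((g_k-1)^2)-j_m^{\mathsf T}(\Gamma_m+\eta^2I)^{-1}j_m, \tag{21}$$
where the last term is absent if $m=0$. For a fixed $\Gamma_m\succeq0$, the right side tends to $f_k-J_m$ as $\eta\to0$.

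### 5) Passing to the limit

Along a subsequence, the event in the theorem has probability bounded away from zero. For each such $d$, choose an outcome in the event so that the $J_{i,k}$ stay bounded and all the $o_P(1)$ errors above tend to zero. A diagonal argument does this for all $\eta\in\{1,\frac12,\frac13,\dots\}$ at once. Pass to a further subsequence on which $e$, the $J_{i,k}$ and the $\iota_i$ converge, and $(\ell_i)\to(R_i)\in\mathcal R$. We keep the same names for the limits.

By (18), $J_{i,k}-J_{i,k-1}$ is the limit of $\|s_{i,k}-s_{i,k-1}\|^2/d$, so it is nonnegative. Hence $p_{i,k}\ge1$, and $f_{i,k}$ is nondecreasing in $k$. Each summand in (20), together with (21) as $\eta\to0$, gives
$$f_{i,k}-J_{i,k}\ge\exp(-2\iota_i)\,(f_{i,k}-J_{i,k-1}).$$
Since $f_{i,1}>0$, induction shows that $J_{i,k}<f_{i,k}$. So the limits form a plan for $\Pi$, and the whole sum in (20) gives $r_i\le\iota_i$. With (14) and (15), this proves (7).

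Finally, Lemma 3 gives $1+\sum_iJ_{i,K}\ge1/\epsilon$. If the inequality is strict, scale down the increments in the first round in which the total exceeds $1/\epsilon$, and delete all later increments. The result is an $\epsilon$-plan, and no $r_i$ increases. ∎

## Appendix B: Proof of Theorem 2

We show that Algorithm 1 attains $e\approx1/J_K$ for every plan, with lengths arbitrarily close to those claimed. Enlarging an increment slightly in the last active round then makes $1/J_K<\epsilon$ and changes the costs arbitrarily little. We condition on the singular values as in Appendix A.

### 1) Exact delivery

Suppose first that every $U$ reaches the BS. In this appendix, define
$$s_{i,k}=u_{i,k}-J_{i,k}\theta,\qquad c_{i,k}=-\theta+\sum_{j\ne i}s_{j,k},\qquad X_{i,k}=g_{i,k}(\Lambda_i)(S_i+c_{i,k-1})-c_{i,k-1},$$
where $g_{i,k}$ is the minimizer in (4) at $p=p_{i,k-1}$. Step 2 gives $w_i-\theta=(\Lambda_i+pI)^{-1}(S_i+c_{i,k-1})$, so $x=f_{i,k}\theta+X_{i,k}$. Consequently,
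$$s_{i,k}=s_{i,k-1}+\kappa(X_{i,k}-s_{i,k-1})+\sqrt{\Delta(1-\kappa)}\,N_{i,k}, \tag{22}$$
with independent standard Gaussian $N_{i,k}$. This also holds when $\Delta=\kappa=0$. Write $S_i=\Lambda_i^{1/2}\zeta_i$, with $\zeta_i$ standard Gaussian and independent of $\Lambda_i$.

Call $h_1(\Lambda_{i_1})\cdots h_m(\Lambda_{i_m})$ a *word* if $m\ge1$, adjacent indices differ, and each $h_a$ is continuous with $\nu_{i_a}(h_a)=0$. By the asymptotic freeness of independent orthogonally invariant matrices [24], the normalized trace of every word tends to zero in probability.

Let $\mathcal V_0$ be spanned by $\theta$. Let $\mathcal V_i$ be spanned by $\zeta_i$, the $N_{i,k}$, and all words with $i_1=i$ applied to any of $\theta,\zeta_j,N_{j,k}$. Only finite combinations with coefficients independent of $d$ are meant. By freeness and the concentration of Gaussian forms, vectors from different classes $\mathcal V_i$ are asymptotically orthogonal.

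Now $h(\Lambda_i)S_i\in\mathcal V_i$ for every $h$. Also, $h(\Lambda_i)-\nu_i(h)I$ maps the other classes into $\mathcal V_i$. By induction, $X_{i,k}$ and $s_{i,k}$ lie in $\mathcal V_i$. It follows that
$$[h(\Lambda_i)S_i,c_{i,l}]\approx0,\qquad[h(\Lambda_i)c_{i,k},c_{i,l}]\approx\nu_i(h)[c_{i,k},c_{i,l}],\qquad[N_{i,k},X_{i,l}]\approx0. \tag{23}$$
The last relation uses the independence of $N_{i,k}$ and $(\Lambda_i,S_i)$, and the fact that $(g_{i,l}(\Lambda_i)-I)N_{i,k}\in\mathcal V_i$.

We claim that $[s_{i,k},s_{i,l}]\approx J_{i,k}$ for all $i$ and all $k\le l\le n$. This is trivial for $n=0$. Assume it for $n$, and drop $i$. Then $[c_k,c_l]\approx p_k$ for $k\le l\le n$. For $k\le l\le n+1$, (23) gives
$$[X_k,X_l]\approx\nu\big(g_lg_k(\lambda+p_{k-1})\big)-p_{k-1}=f_k,$$
because $g_k(\lambda)(\lambda+p_{k-1})=p_{k-1}+f_k$ and $\nu(g_l)=1$. Taking the inner product of (22) with $X_{n+1}$ now gives $[s_k,X_{n+1}]\approx J_{i,k}$, successively for $k\le n$. So $X_{n+1}-s_n$ is asymptotically orthogonal to $s_1,\dots,s_n$ and has normalized squared norm $f_{n+1}-J_{i,n}$. By (22), $s_{n+1}-s_n$ has the same orthogonality and normalized squared norm $\kappa\Delta+\Delta(1-\kappa)=\Delta$. This proves the claim.

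Since $\hat w-\theta=(\sum_is_{i,K}-\theta)/J_K$, we conclude that $e\approx1/J_K$.

### 2) Coding

The Poisson matching lemma [21] states the following. Given a $\sigma$-finite base measure, one shared Poisson process determines a sample $U_P\sim P$ for every law $P$ with a density, in such a way that
$$\mathbb P(U_Q\ne U_P\mid U_P)\le\frac{dP}{dQ}(U_P).$$

Use a fresh process on $\mathbb R^d\times\{0,1\}^L$ for each upload. Let $P$ be the Gaussian law in step 3. The device takes the sample $(U,m)$ for $P\times\text{uniform}$ and sends the $L$ bits $m$.

The BS decodes the messages of a round one at a time. Let $J'$ be one plus the precision decoded so far, and let $\hat\theta$ be the sum of the most recently decoded $u_j$, divided by $J'$. The BS takes the sample for the product of
$$Q=N\big(\Delta\hat\theta,\ (\Delta+\Delta^2/J')I\big)$$
and the point mass at $m$. Given $(U,m)$, it errs with probability at most $2^{-L}(dP/dQ)(U)$.

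Under exact delivery, $U-\Delta\hat\theta=\Delta(\theta-\hat\theta)+s_{i,k}-s_{i,k-1}$. By the claim, its normalized squared norm tends to $\Delta^2/J'+\Delta$. Hence
$$\frac1d\ln\frac{dP}{dQ}(U)\approx\frac12\ln\frac1{1-\kappa}+\frac12\ln\frac{J'+\Delta}{J'}.$$
If $(L\ln2)/d$ exceeds this number by any fixed amount, the probability of a decoding error tends to zero. There are at most $MK$ uploads, so the real and exact runs agree with probability tending to one. For device $i$, the first terms sum to $r_i$. Over all uploads, the second terms telescope to $\frac12\ln J_K$. ∎

## Appendix C: Proof of Theorem 4

*(a)* Interpolate an $\epsilon$-plan linearly within each round. Let $x_i(J)$ be the precision of device $i$ when the total is $J\in[1,1/\epsilon]$, and put $G(J,x)=f(J-x)-x$. During round $k$, we have $G(J,x_i)\ge f_{i,k}-x_i>0$. Therefore
$$2r_i\ge\int\frac{dx_i}{G(J,x_i)}=\Phi\big(1/\epsilon,x_i(1/\epsilon)\big)+\int_1^{1/\epsilon}\Psi(J,x_i(J))\,dJ,$$
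where
$$\Phi(J,x)=\int_0^x\frac{du}{G(J,u)},\qquad\Psi(J,x)=-\partial_J\Phi=\int_0^x\frac{f'(J-u)}{G(J,u)^2}\,du .$$
Since $f$ is nondecreasing and concave, both integrands are nondecreasing in $u$. So $\Phi$ and $\Psi$ are convex in $x$ on the interval where $G>0$. The average $\bar x=(J-1)/M$ of the $x_i$ lies in that interval, so the denominator in (10) is positive whenever a plan exists. Jensen's inequality bounds $\sum_ir_i$ below by $\frac M2\int d\bar x/G(J,\bar x)$, which is the second term of (10).

Conversely, let every device use $K$ equal increments. If the denominator is positive, this is a plan for large $K$, and its cost converges to the integral.

*(b)* Given an $\epsilon$-plan, put $\bar f_k=f(J_{k-1})\ge f_{i,k}$. Replacing $f_{i,k}$ by $\bar f_k$ does not increase (6). After rearranging,
$$2r_i\ge\ln\bar f_1+\sum_{k<K}\ln\Big(1+\frac{\bar f_{k+1}-\bar f_k}{\bar f_k-J_{i,k}}\Big)-\ln(\bar f_K-J_{i,K}).$$
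The right side is convex in $(J_{i,k})_k$. By Jensen's inequality, $\frac1M\sum_ir_i$ is at least the objective of (11) with $\phi(J)$ replaced by $1+Mf(J)$. A symmetric plan has exactly that objective with $\phi(J)$ replaced by $1+Mf(J-(J-1)/M)$. By (5), both replacements converge to $\phi$ uniformly on $[1,1/\epsilon]$.

As $\phi$ is continuous and increasing, the hypothesis implies that $\phi(J)>J$ on $[1,1/\epsilon]$ and that (11) is feasible. Each feasible sequence in (11) gives a symmetric plan for large $M$, which proves the upper bound. For the lower bound, take a convergent subsequence of near-optimal totals $(J_k)$. The numerators stay bounded away from zero and the nonnegative summands stay bounded, so the denominators also stay bounded away from zero. The limit is therefore feasible for (11), and the objective converges. ∎
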